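# Your Attention Layer Has a Symmetry That More Heads Cannot Break

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal RPE-based (URPE) attention multiplies the softmax matrix entrywise by a learnable Toeplitz matrix. It was designed to repair a failure of Relative Positional Encoding (RPE) on constant sequences. We ask what this factor does on all other inputs. We first show that an attention layer with the T5, Shaw or Transformer-XL bias is *reciprocal*: it satisfies John's ultrahyperbolic equations, for any number of heads and even with absolute positional encoding added. The Toeplitz factor breaks this symmetry. We then determine exactly which functions one attention layer can approximate, uniformly and in mean square, for four standard RPEs and their URPE versions. The gap is large. On an induction task with $n$ Gaussian tokens in $\mathbb R^d$, one URPE layer with $\tilde O(n/\varepsilon)$ heads has relative squared error $\varepsilon$. Every T5, Shaw or Transformer-XL layer has relative squared error at least $1-1/d-O(1/\log n)$.

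## 1 Introduction

Luo et al. [1] observed that an RPE-based Transformer maps constant sequences to constant sequences, because each softmax row sums to one. They removed this constraint with a Toeplitz factor $C$ and proved that the resulting deep networks are universal in $L^p$.

Constant sequences form a null set, however, and Absolute Positional Encoding (APE) also removes the obstruction. So is $C$ just another way to tell a token its position, or does it let the attention module compute something new?

We answer this for a single attention layer with an unrestricted number of heads. Three of the four RPEs considered in [1] impose a second constraint, reciprocity. It holds at every input, and APE does not remove it. Together with the constraint on constant sequences, it describes the approximable functions exactly. URPE replaces reciprocity by a strictly weaker system of differential equations, which is again an exact description. In particular, one URPE layer can find a token by its content and return the *next* token. A reciprocal layer does little better on this task than the zero function.

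Section 2 fixes the model, and Section 3 proves reciprocity. Section 4 states the classification. Section 5 computes approximation errors for concrete tasks. Sections 6 and 7 discuss earlier work and scope. The longer proofs are in the appendices.

## 2 Preliminary

Let $n\ge3$ and $d\ge2$, and let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$. A head computes $q_i,k_i,v_i\in\mathbb R^{d_H}$ as learnable affine functions of $x_i$. Its attention matrix is

$$A_{ij}=c_{i-j}\,\frac{\exp(q_i\cdot k_j+b_{ij})}{\sum_l\exp(q_i\cdot k_l+b_{il})}.$$

In an **RPE head**, every $c_k$ equals $1$. In a **URPE head**, the $c_k$ are learnable real numbers. A **layer** is a map

$$g(X)_i=x_i+\sum_{h=1}^H\sum_j A^h_{ij}\,v^h_jW_O^h .$$

Each head has its own parameters, including the positional ones, and $H$ is arbitrary. A layer **with APE** is $X\mapsto g(X+E)$ for a fixed matrix $E$.

**Relative biases.** We use the four forms listed in [1, Section 2].

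- **T5:** $b_{ij}=m_{i-j}$.
- **Shaw:** $b_{ij}=q_i\cdot r_{i-j}$.
- **Transformer-XL:** $b_{ij}=(q_i+\zeta)\cdot(r_{i-j}W)+\zeta'\cdot k_j$.
- **DeBERTa:** $b_{ij}=q_i\cdot r_{i-j}+r'_{i-j}\cdot k_j$.

All these parameters are learnable, except for $r_k$ in Transformer-XL. That is the usual sinusoidal vector, whose coordinates include $\sin k$ and $\cos k$.

We write $f_i$ for row $i$ of $f$, $\mathbf 1x$ for the sequence with all rows equal to $x$, and $\gamma$ for standard Gaussian measure. Differential equations are understood in the sense of distributions.

## 3 RPE-based Attention is Reciprocal

Let $\partial_{j,\xi}$ denote the derivative with respect to $x_j$ in the direction $\xi\in\mathbb R^d$. Call $f$ **reciprocal** if

$$\partial_{j,\xi}\,\partial_{k,\eta}\,f_i=\partial_{j,\eta}\,\partial_{k,\xi}\,f_i\qquad\text{for all }i,\text{ all }j,k\ne i,\text{ and all }\xi,\eta. \tag{1}$$

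In words, the interaction between two small perturbations of the context is unchanged when they trade places. These are the ultrahyperbolic equations of John [13], who used them to describe the range of the X-ray transform.

**Theorem 1.** *Every RPE layer with the T5, Shaw or Transformer-XL bias is reciprocal, with or without APE. If such layers converge to $f$ in $L^1$ on an open set, then $f$ satisfies (1) on that set.*

*Proof.* Fix $i$ and $x_i$, and consider one output coordinate of one head. We keep the factors $c_k$ for the moment. For $l\ne i$, the logit has the form $u\cdot x_l+\text{const}_l$ and the value has the form $w\cdot x_l+\text{const}'_l$. The vectors $u,w$ do not depend on $l$.

Let $p_l$ be the softmax probabilities and $\varphi$ the output. For $j\ne k$, the derivative of $p_k$ with respect to the $j$-th logit is $-p_jp_k$. Hence, for distinct $j,k\neq i$,

$$\partial_{j,\xi}\partial_{k,\eta}\varphi=(u\cdot\xi)(u\cdot\eta)S_{jk}-p_jp_k\big[c_{i-k}(u\cdot\xi)(w\cdot\eta)+c_{i-j}(w\cdot\xi)(u\cdot\eta)\big],$$

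where $S_{jk}$ does not depend on $\xi,\eta$. Exchanging $\xi$ and $\eta$ and subtracting gives

$$(\partial_{j,\xi}\partial_{k,\eta}-\partial_{j,\eta}\partial_{k,\xi})\varphi=(c_{i-j}-c_{i-k})\,p_jp_k\big[(u\cdot\xi)(w\cdot\eta)-(u\cdot\eta)(w\cdot\xi)\big]. \tag{2}$$

This vanishes for an RPE head. The case $j=k$ is trivial. Equation (1) is linear, holds for the skip connection, and passes to distributional limits. ∎

**Discussions.** Suppose token 3 must output the signed area $x_{11}x_{22}-x_{12}x_{21}$ of tokens 1 and 2. This target violates (1). The layers of Theorem 1 therefore cannot approximate it in $L^p$, for any $p\ge1$, on any nonempty open set.

Formula (2) also gives a precise sense in which the bias and $C$ play different roles. The bias never breaks reciprocity. Any difference $c_{i-j}\ne c_{i-k}$ breaks it, provided $u$ and $w$ are linearly independent.

## 4 The Exact Power of RPE-based and URPE-based Attention

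We first place reciprocity at the bottom of a hierarchy, and then locate each architecture in it.

### 4.1 A Hierarchy of Differential Conditions

Consider real polynomials in a matrix variable $Z\in\mathbb R^{(n-1)\times d}$.

- $I_0$ consists of those that vanish on all matrices of rank at most $1$.
- For $\rho\ge1$, $I_\rho$ consists of those that vanish, together with their first derivatives, on all matrices of rank at most $\rho$.

These are homogeneous ideals, and $I_0\supseteq I_1\supseteq\cdots$. Let $D_i$ be the $(n-1)\times d$ matrix of partial derivatives with respect to the tokens other than $x_i$.

**Definition 2.** A function $f$ has **level $\rho$** if $P(D_i)f_i=0$ for every $i$ and every $P\in I_\rho$.

It is classical that $I_0$ is generated by the $2\times2$ minors, so level $0$ means reciprocal. For $\rho\ge1$, the ideal $I_\rho$ is generated by the minors of size $\rho+2$ and the products of two minors of size $\rho+1$ [15]. Our proofs use only the first of these facts.

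The hierarchy is strict until $\rho=\min(n-1,d)$, where the condition becomes empty. Indeed, for $1\le\rho<\min(n-1,d)$, a minor $P$ of size $\rho+1$ is linear in one column, with coefficients that depend on $\rho$ other columns. It has level $\rho$ by Lemma 7 below. It does not have level $\rho-1$, since $P\in I_{\rho-1}$ and $P(D_i)P>0$. Likewise $P^2\in I_\rho$, so $P^2$ does not have level $\rho$.

### 4.2 The Classification

Two conditions concern constant sequences.

- **Affine condition:** $x\mapsto f_i(\mathbf 1x)$ is affine for each $i$.
- **Shared affine condition:** $x\mapsto f_i(\mathbf 1x)$ is the same affine map for all $i$.

**Theorem 3.** *Fix $d_H\ge2$, or any $d_H\ge1$ for T5, and fix a row of the following table.*

| Attention | Bias | Level | On constant sequences |
|---|---|---|---|
| RPE | T5, Shaw or Transformer-XL | $0$ | shared affine |
| URPE | T5 | $1$ | affine |
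| URPE | Shaw or Transformer-XL | $1$ | no condition |
| RPE | DeBERTa | $d_H$ | shared affine |
| URPE | DeBERTa | $d_H$ | no condition |

*(a) A continuous $f:\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ is a limit of such layers, uniformly on compact sets, if and only if it has the stated level and meets the stated condition on constant sequences.*

*(b) A function $f\in L^2(\gamma)$ is a limit of such layers in $L^2(\gamma)$ if and only if it has the stated level.*

The proof is in Appendix A.

In mean square, the obstruction on constant sequences disappears, but the advantage of URPE remains for three of the four biases. For DeBERTa, $C$ adds nothing in mean square. Finally, URPE with the DeBERTa bias and $d_H\ge\min(n-1,d)$ is uniformly universal with a single attention layer and no feed-forward network.

## 5 Synthetic Tasks

Read as maps on real vectors, the Position Identification and Even Token Prediction tasks of [1] are affine in $X$. They have level $0$, so they do not separate RPE from URPE in mean square. We now give tasks that do.

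Throughout this section $X\sim\gamma$, and "RPE layer" means a layer of Theorem 1. Let $u=u(x_n)$ be a measurable unit vector, and define the scores $s_j=u\cdot x_j$ for $j<n$. A **score rule** is a measurable map $a:\mathbb R^{n-1}\to\mathbb R^{n-1}$ of polynomial growth. It defines a target for the last token and a loss:

$$f_a(X)=\sum_{j<n}a_j(s)\,x_j,\qquad \mathcal L_a(g)=\mathbb E\,|g(X)_n-f_a(X)|^2 .$$

Let $\mathcal G$ be the Gaussian $L^2$ closure of the fields $\nabla\Phi$, where $\Phi:\mathbb R^{n-1}\to\mathbb R$ is smooth and all its derivatives have polynomial growth.

**Theorem 4.** *For every score rule $a$, and head sizes as in Theorem 3,*

$$\inf_{g\ \mathrm{URPE}}\mathcal L_a(g)=0,\qquad \inf_{g\ \mathrm{RPE}}\mathcal L_a(g)=(d-1)\,\operatorname{dist}(a,\mathcal G)^2 .$$

*The second value is the same with and without APE.*

Thus RPE simulates exactly the gradient rules, such as softmax, sparsemax and hardmax. URPE simulates every rule. For a linear rule $a(s)=Ts$, the nearest gradient is $\frac12(T+T^\top)s$. When asked to shift the scores to the next token, it averages the shifts to the next and previous tokens.

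A single URPE head already produces a constant gap.

**Proposition 5.** *Let $u$ be constant and $a=(\mathbb 1[s_1>s_2],\,-\mathbb 1[s_2>s_1],\,0,\dots,0)$. The infimum of $\mathcal L_a$ over RPE layers is $(d-1)/\pi$.*

Here $f_a$ is the zero-temperature limit of the output of one URPE head with the T5 bias, $c_{n-1}=1$ and $c_{n-2}=-1$.

The gap is almost as large as possible for the **induction task**. Its target is

$$x_{p^*+1},\qquad p^*=\arg\max_{p\le n-2}\ x_n\cdot x_p .$$

This is a score rule with $u=x_n/|x_n|$. The zero function has loss $d+o(1)$ as $n\to\infty$.

**Theorem 6.** *Let $n\ge4$ and $0<\varepsilon<1$. On the induction task:*

*(a) Every RPE layer, with any number and size of heads and with or without APE, has loss at least*

$$(d-1)\left(1-\frac2{n-2}-\frac4{\ln\frac{n-1}2}\right).$$

*(b) Some URPE layer with the T5 bias, $d_H=d$, and $O\big(n\varepsilon^{-1}\log^{5/2}(n/\varepsilon)\big)$ heads has loss at most $\varepsilon d$.*

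These three results are proved in Appendix B.

## 6 Related Work

**Expressive power of attention.** The universality theorems in [1–4] use feed-forward layers. The single-layer theorem of Liu et al. [5] first applies a linear map that mixes positions. Fu et al. [6] exhibit classes of functions that one many-headed layer can express, and [7–9] bound the number of heads needed for particular targets. To our knowledge, the closure of an RPE or URPE layer with unlimited heads had not been determined.

**Positional encodings and induction.** Luo et al. [12] show that one RPE head need not equal a plain head, and [1] separates URPE from RPE on constant sequences. Our separation holds on every open set and against any number of heads.

Induction heads are studied by Olsson et al. [11], who also obtain them in one layer by mixing adjacent keys. Sanford et al. [10] prove that a one-layer Transformer for a discrete induction task needs the product of head count, width and precision to be $\Omega(n)$. Their bound allows a feed-forward network. Ours does not, but it holds at unlimited size and precision.

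**Mathematical sources.** The view of attention weights as a gradient is standard; see [16]. The duality in Lemma 7 is the method used for ridge functions by Lin and Pinkus [14]. Lemma 8 is an elementary relative of the Malgrange–Ehrenpreis approximation theorem. Its proof uses the known compatibility of derivatives with polynomial projections on a ball; see [19]. The use of hypercontractivity in Appendix B follows Talagrand [18].

## 7 Conclusion

The Toeplitz factor of URPE does more than reveal positions. For the T5, Shaw and Transformer-XL biases, it raises an attention layer from level $0$ to exactly level $1$. This takes the layer from gradient score rules to all score rules, including induction.

These statements concern one attention layer on continuous inputs. A feed-forward network or a second layer can break reciprocity, and differential equations give no obstruction on a finite vocabulary. Theorem 3 also gives no bound on the number of heads for a general target.

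## A Proof of Theorem 3

We describe the polynomial solutions, show that they are dense among all solutions, and then build them from heads.

For a fixed row $i$, we use the coordinates $(x_i,y)$, where $y\in\mathbb R^{(n-1)\times d}$ has rows $y_j=x_j-x_i$ for $j\ne i$. In these coordinates $D_i=\partial_y$.

### A.1 Polynomial solutions

Let $\mathcal P_0$ be spanned by $1$ and the powers $\langle Z,y\rangle^t$ with $\operatorname{rank}Z\le1$. For $\rho\ge1$, let $\mathcal P_\rho$ be spanned by $1$ and the products $\langle W,y\rangle\langle Z,y\rangle^{t-1}$ with $\operatorname{rank}Z\le\rho$ and $W$ arbitrary. In both cases $t\ge1$.

**Lemma 7.** *A polynomial in $y$ is annihilated by $I_\rho$ if and only if it lies in $\mathcal P_\rho$. Moreover, let $G$ be measurable and locally bounded.*

- *For $u\in\mathbb R^d$, the function $G(yu)$ is annihilated by $I_0$.*
- *For $\rho\geq1$, $U\in\mathbb R^{d\times\rho}$ and affine $\ell$, the function $\ell(y)G(yU)$ is annihilated by $I_\rho$.*

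*Proof.* For $P$ homogeneous of degree $k\le t$,

$$P(\partial_y)\langle Z,y\rangle^t=\frac{t!}{(t-k)!}\,P(Z)\,\langle Z,y\rangle^{t-k}.$$

This identity, and its derivative in $Z$ along $W$, show that $I_\rho$ annihilates $\mathcal P_\rho$.

On forms of degree $t\ge1$, the pairing $P(\partial_y)p$ is an inner product. By the same two identities with $k=t$, the orthogonal complement of the degree-$t$ part of $\mathcal P_\rho$ is the degree-$t$ part of $I_\rho$. So a form annihilated by $I_\rho$ lies in $\mathcal P_\rho$. The homogeneous parts of a polynomial solution are solutions, because $I_\rho$ is homogeneous. This proves the first claim.

If $G$ is a polynomial, then $G(yU)$ is a combination of powers of linear forms $\langle AU^\top,y\rangle$, and $AU^\top$ has rank at most $\rho$. Both remaining claims follow for polynomial $G$. They extend to general $G$ because polynomials are dense in $L^1$ of every finite, compactly supported measure. ∎

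**Lemma 8.** *Consider any system $P(\partial)f=0$ on a Euclidean space, with each $P$ homogeneous. Every continuous solution is a limit of polynomial solutions, uniformly on compact sets. Every solution in $L^2(\gamma)$ is an $L^2(\gamma)$ limit of polynomial solutions.*

*Proof.* In the continuous case we may mollify, so assume $f$ is smooth. Let $B$ be the ball of radius $R$ about the origin. Let $p_N$ be the $L^2(B)$ projection of $f$ onto polynomials of degree at most $N$.

Given $P$ of degree $k$, put $\omega=(R^2-|x|^2)^k$ and $h=P(\partial)p_N$. Then $P(\partial)(\omega h)$ has degree at most $N$, and $\omega h$ vanishes to order $k$ on $\partial B$. Integration by parts gives

$$\int_B\omega h^2=\int_B\omega h\,P(\partial)(p_N-f)=(-1)^k\int_B(p_N-f)\,P(\partial)(\omega h)=0 .$$

So $p_N$ is a solution. Let $\psi$ be a mollifier supported in the unit ball. The functions $p_N*\psi$ are polynomial solutions, and they converge to $f*\psi$ uniformly on the ball of radius $R-1$. Shrinking $\psi$ and increasing $R$ proves the first claim.

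For the second claim, project in $L^2(\gamma)$ and let $\omega$ be the Gaussian density. Now $P(\partial)(\omega h)$ is $\omega$ times a polynomial of degree at most $N$. A smooth cutoff shows that $\int f\,P(\partial)(\omega h)=0$, because $f\in L^2(\gamma)$. The same computation gives $h=0$. ∎

### A.2 Isolating one row

Fix an architecture and either of the two topologies. A *scalar head* is a map

$$X\mapsto A(X)\,(v(x_1),\dots,v(x_n))^\top\in\mathbb R^n$$

with $v:\mathbb R^d\to\mathbb R$ affine. Let $\mathcal V$ be the closed linear span of the scalar heads. A function $f$ is a limit of layers whenever every column of $f-X$ lies in $\mathcal V$.

Put $\nu_k=1-\cos k+\theta\sin k$. We choose $\theta$ so that the numbers $\nu_k$ with $0<|k|<n$ are positive and linearly independent over $\mathbb Q$. Positivity holds for all small $\theta$. For independence, recall that $e^{\sqrt{-1}}$ is transcendental by Lindemann's theorem. So for a nonzero integer vector $(t_k)_{k\ne0}$, the sums $\sum t_k(1-\cos k)$ and $\sum t_k\sin k$ do not both vanish. Only countably many $\theta$ are therefore excluded.

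We use heads with logits $\sigma_{lj}-\Lambda\nu_{l-j}$, where $\tau:\mathbb R^d\to\mathbb R$ is affine and $\sigma$ has one of three forms:

1. $\sigma_{lj}=\tau(x_l)\,u\cdot(x_j-x_l)$, for T5, Shaw and Transformer-XL.
2. $\sigma_{lj}=\tau(x_l)(\cos(l-j)-1)$, for Shaw and Transformer-XL.
3. $\sigma_{lj}=\tau(x_l)(\cos(l-j)-1)+r'_{l-j}\cdot(x_jU)$, with $r'_0=0$ and $U\in\mathbb R^{d\times d_H}$, for DeBERTa.

In each case $\sigma_{ll}=0$. These heads lie in $\mathcal V$, as we now check, recalling that softmax ignores terms constant along a row.

For T5, take $q_l=\tau(x_l)$, $k_j=u\cdot x_j$ and $m_k=-\Lambda\nu_k$. For Shaw, pad the following vectors with zeros:

$$q_l=(\tau(x_l),1),\qquad k_j=(u\cdot x_j,0),\qquad r_k=\big(\kappa\cos k,\ \Lambda(\cos k-\theta\sin k)\big).$$

Form 1 is the case $\kappa=0$, and form 2 is the case $\kappa=1$, $u=0$. Transformer-XL realizes the same positional vector as $r_kW$, with $\zeta=\zeta'=0$. For DeBERTa, take $\kappa=1$ and $k_j=x_jU$, replace $(q_l,r_k)$ by $(\delta q_l,r_k/\delta)$, and let $\delta\to0$. The heads converge uniformly on compact sets, and in $L^2(\gamma)$ by dominated convergence.

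Let $e_i$ be the $i$-th standard basis vector of $\mathbb R^n$.

**Lemma 9.** *The map $X\mapsto(v(x_l))_{l\le n}$ lies in $\mathcal V$. For every $i$ and all positive integers $(\alpha_j)_{j\ne i}$, so does*

$$e_i\,\exp\Big(\sum_{j\ne i}\alpha_j\sigma_{ij}\Big)\sum_{j\ne i}\alpha_j\big(c_{i-j}v(x_j)-c_0v(x_i)\big). \tag{3}$$

*For form 1 in $L^2(\gamma)$, we require $u$ to be small enough in terms of $\alpha$ and $\tau$.*

*Proof.* Put $w_k=e^{-\Lambda\nu_k}$ and $z_j=w_{l-j}e^{\sigma_{lj}}$. Row $l$ of the head is

$$\frac{c_0v(x_l)+\sum_{j\ne l}c_{l-j}v(x_j)z_j}{1+\sum_{j\ne l}z_j}.$$

On $z\ge0$, each $z$-derivative of this expression is bounded by a constant times $\max_j|v(x_j)|$. By Taylor's theorem, the head equals

$$\sum_{|\beta|\le N}F_\beta(X)\,e^{-\Lambda\beta\cdot\nu}+O\big(e^{-\Lambda(N+1)\nu_{\min}}\,J(X)\big).$$

Here $\beta$ ranges over multi-indices on the nonzero offsets, $\nu_{\min}=\min_{k\ne0}\nu_k$, and

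$$J=e^{(N+1)\max_{l,j}\sigma_{lj}}\max_j|v(x_j)|.$$

Also $F_\beta=O(J)$. The function $J$ is continuous. It lies in $L^2(\gamma)$ for forms 2 and 3, and for form 1 when $u$ is small.

The rates $\beta\cdot\nu$ are distinct. Take them in increasing order. At each step, subtract the earlier terms, multiply by $e^{\Lambda\beta\cdot\nu}$, and let $\Lambda\to\infty$. This shows that $F_\beta\in\mathcal V$ whenever $\beta\cdot\nu<(N+1)\nu_{\min}$. Any given $\beta$ is covered by a large enough $N$. The case $\beta=0$, $c_0=1$ is the first claim.

Now consider the monomial $\prod_{j\ne i}w_{i-j}^{\alpha_j}$. Each row involves exactly $n-1$ nonzero offsets, and different rows involve different sets. So this monomial occurs only in row $i$. Expanding the denominator shows that its coefficient is (3) multiplied by $(-1)^{|\alpha|-1}(|\alpha|-1)!/\alpha!$. ∎

### A.3 Building the polynomial solutions

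**Lemma 10.** *Let $\rho$ be the level in the table. Then $e_i\,\phi(x_i)\,p(y)\in\mathcal V$ for every polynomial $\phi$ and every homogeneous $p\in\mathcal P_\rho$ of positive degree. The same holds for $p=1$ in each of these cases:*

- *the topology is that of $L^2(\gamma)$;*
- *the heads are URPE and $\phi$ is affine;*
- *the heads are URPE and the bias is not T5.*

*Proof.* With all $c_k=1$ and $v(x)=w\cdot x$, the last factor of (3) is $\sum_j\alpha_j\,w\cdot y_j$. With URPE, we may also choose a single nonzero $c_k$ and take linear combinations. That factor then becomes an arbitrary affine function $\ell(X)$.

*T5, Shaw and Transformer-XL.* Put $\lambda=\sum_j\alpha_j\,u\cdot y_j$. Form 1 with $\delta u$ in place of $u$ gives

$$e_i\,\ell\,e^{\delta\tau(x_i)\lambda}\in\mathcal V\qquad\text{for all small }\delta,$$

where $\ell=\lambda$ for RPE and $\ell$ is any affine function for URPE. Setting $\delta=0$ proves the second listed case. Differentiating at $\delta=0$ gives $e_i\,\ell\,\tau(x_i)^t\lambda^t\in\mathcal V$.

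This function is polynomial in $\alpha$, so membership extends from positive integer $\alpha$ to all real $\alpha$. Thus $\lambda$ may be any $\langle Z,y\rangle$ with $Z$ of rank one. The powers $\tau^t$ span the polynomials of degree at most $t$. With $K=\deg\phi+1$, we obtain

$$e_i\,\phi(x_i)\,\ell'\,Q(\lambda)\in\mathcal V\quad\text{for every polynomial }Q(\lambda)\text{ divisible by }\lambda^K, \tag{4}$$

where $\ell'=1$ for RPE and $\ell'$ is any affine function for URPE.

By Stone–Weierstrass, such $Q$ approximate every $\lambda^t$ with $t\ge1$, uniformly on compact sets.

In $L^2(\gamma)$, they approximate every $\lambda^t$ with $t\ge0$. To see this, let $\mu$ be the image of $(\phi\ell')^2d\gamma$ under $\lambda$. It has no atoms and has finite exponential moments. Polynomials are therefore dense in $L^2(\lambda^{2K}d\mu)$, and this space contains $\lambda^{t-K}$.

Finally, every linear form in $y$ is a sum of rank-one forms. So we have obtained all the required generators of $\mathcal P_0$ or $\mathcal P_1$.

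*DeBERTa.* Use form 3 and fix $\alpha$. Since $\sum_j\alpha_j(\cos(i-j)-1)\ne0$, the exponent in (3) can be any

$$\xi\cdot x_i+\langle Z,y\rangle,\qquad \xi\in\mathbb R^d,\quad \operatorname{rank}Z\le d_H .$$

As $\alpha$ and $w$ vary, the factors $\sum_j\alpha_jw\cdot y_j$ span all linear forms in $y$. Hence

$$e_i\,\langle W,y\rangle\, e^{\xi\cdot x_i+\langle Z,y\rangle}\in\mathcal V .$$

Differentiating at zero in $\xi$ and in the scale of $Z$ gives all generators of positive degree. In particular (4) holds with $\ell'=1$, so the case $p=1$ in $L^2(\gamma)$ follows as before.

*URPE with a bias other than T5.* Use form 2, or form 3 with $U=0$, and take $\ell=1$. This gives $e_ie^{\xi\cdot x_i}\in\mathcal V$ for all $\xi$. Differentiating in $\xi$ gives every $e_i\phi(x_i)$. ∎

### A.4 Finishing the proof

*Necessity.* Level $0$ is Theorem 1. For the other rows of the table, fix $x_i$. The attention weights in row $i$ are functions of $yu$ for a single vector $u$, except with DeBERTa. There they are functions of $yW_K$, where $W_K\in\mathbb R^{d\times d_H}$ is the key matrix. The values are affine in $y$, so Lemma 7 gives the stated level. Levels are preserved by both kinds of limit.

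On $\mathbf 1x$, every row of an RPE head returns the same affine function of $x$, as observed in [1]. For URPE with T5, the attention matrix on $\mathbf 1x$ does not depend on $x$, so each row is affine. Both conditions are preserved by uniform limits on compact sets.

*Sufficiency.* If $f$ satisfies the conditions, then so does $f-X$. Fix a column of $f-X$, and write its $i$-th entry as $F_i(x_i,y)$.

By Lemma 8, $F_i$ is a limit of polynomial solutions $p_N(x_i,y)$. Expand these in monomials of $x_i$. By Lemma 7, all the coefficients lie in $\mathcal P_\rho$. In $L^2(\gamma)$, Lemma 10 now gives $e_iF_i\in\mathcal V$, which proves (b).

For (a), apply Lemma 10 to $p_N(x_i,y)-p_N(x_i,0)$ and pass to the limit. This gives

$$e_i\big(F_i(x_i,y)-F_i(x_i,0)\big)\in\mathcal V .$$

It remains to place $\sum_ie_iF_i(x_i,0)$ in $\mathcal V$. Under the shared affine condition, use the first claim of Lemma 9. For URPE with T5, use the affine case of Lemma 10. For the other URPE layers, use the last case of Lemma 10 and the Weierstrass theorem. ∎

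## B Proofs for Section 5

### B.1 Proof of Theorem 4

We extend targets by zero to the other rows. For fixed $x_n$, the function $f_a$ is annihilated by $I_1$, by Lemma 7. So it has level $1$ by Fubini's theorem. Theorem 3(b) gives the claim for URPE.

*Lower bound for RPE.* Let $g$ be an RPE layer, and condition on $x_n$. Then $s$ is standard Gaussian, and $g_n$ is smooth in the context, with all derivatives of at most linear growth.

Choose a unit vector $w\perp u$. Put $z_j=w\cdot x_j$ and $\varphi=w\cdot g_n$. Gaussian integration by parts gives

$$b_j(s):=\mathbb E[z_j\varphi\mid s]=\mathbb E[\partial_{j,w}\varphi\mid s].$$

By reciprocity,

$$\partial_kb_j=\mathbb E[\partial_{k,u}\partial_{j,w}\varphi\mid s]=\mathbb E[\partial_{j,u}\partial_{k,w}\varphi\mid s]=\partial_jb_k .$$

So $b$ is a gradient, and $b\in\mathcal G$. Given $s$, the $z_j$ are orthonormal and $w\cdot f_a=\sum_ja_jz_j$. Bessel's inequality yields

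$$\mathbb E(w\cdot f_a-\varphi)^2\ge\mathbb E|a-b|^2\ge\operatorname{dist}(a,\mathcal G)^2 .$$

Sum over an orthonormal basis of $u^\perp$ and average over $x_n$.

*Upper bound for RPE.* For $\Phi$ as in the definition of $\mathcal G$, put

$$f^*=\sum_j\partial_j\Phi(s)\,x_j+u\sum_j\big(a_j(s)-\partial_j\Phi(s)\big)s_j .$$

The first term is reciprocal by the computation in Theorem 1, which needs only that the Jacobian of the weights is symmetric. The second term is reciprocal by Lemma 7. By Theorem 3(b), $f^*$ is an $L^2(\gamma)$ limit of RPE layers without APE. Finally,

$$f_a-f^*=\sum_j(a_j-\partial_j\Phi)(x_j-s_ju)$$

has mean square $(d-1)\,\mathbb E|a-\nabla\Phi|^2$. Take the infimum over $\Phi$. ∎

### B.2 Proof of Proposition 5

Let $h_\beta$ be the orthonormal Hermite polynomials in $s$, and let hats denote Hermite coefficients. Since $\partial_jh_\beta=\sqrt{\beta_j}\,h_{\beta-e_j}$, the fields $\nabla h_\beta/\sqrt{|\beta|}$ with $\beta\ne0$ form an orthonormal basis of $\mathcal G$. The orthogonal projection $\Pi$ onto $\mathcal G$ therefore satisfies

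$$\|\Pi a\|^2=\sum_{\beta\ne0}\frac1{|\beta|}\Big(\sum_{j:\,\beta_j\ge1}\sqrt{\beta_j}\;\hat a_j(\beta-e_j)\Big)^2. \tag{5}$$

Rotate the first two scores to $s_\pm=(s_1\pm s_2)/\sqrt2$, with corresponding unit vectors $e_\pm$. The rule becomes

$$a=\frac{e_-+\operatorname{sgn}(s_-)\,e_+}{\sqrt2}.$$

Its constant part is a gradient. Write $\operatorname{sgn}=\sum_t\kappa_th_t$. Sheppard's formula states that $\sum_t\kappa_t^2r^t=\frac2\pi\arcsin r$. Applying (5) to the nonconstant part of $a$ gives

$$\operatorname{dist}(a,\mathcal G)^2=\frac12\Big(1-\sum_t\frac{\kappa_t^2}{t+1}\Big)=\frac12\Big(1-\frac2\pi\int_0^1\arcsin r\,dr\Big)=\frac1\pi .$$

Theorem 4 completes the proof. ∎

### B.3 Proof of Theorem 6(a)

Put $M=n-2$ and $\chi_p=\mathbb 1[p^*=p]$. The induction rule is $a_1=0$ and $a_{p+1}=\chi_p$, so $\|a\|^2=1$. By the lower bound in Theorem 4, which holds for every head size, it suffices to bound $\|\Pi a\|^2$.

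Apply Cauchy–Schwarz to the inner sum of (5), with weights $\beta_p+\beta_{p+1}$. These weights total at most $2|\beta|$. Substituting $\alpha=\beta-e_{p+1}$ gives

$$\|\Pi a\|^2\le2\sum_{p,\alpha}\hat\chi_p(\alpha)^2\,\frac{\alpha_{p+1}+1}{\alpha_p+\alpha_{p+1}+1}\le2S_1+2S_2,$$

where

$$S_1=\sum_p\sum_{\alpha:\,\alpha_{p+1}\ge1}\hat\chi_p(\alpha)^2,\qquad S_2=\sum_{p,\alpha}\frac{\hat\chi_p(\alpha)^2}{\alpha_p+1}.$$

The $p$-th term of $S_1$ is the squared distance from $\chi_p$ to the functions that do not depend on $s_{p+1}$. It is zero for $p=M$. For $p<M$, compare $\chi_p$ with the indicator that $p$ wins when candidate $p+1$ is removed. This bounds the term by $\frac1{M-1}-\frac1M$. Hence $S_1\le1/M$.

For $S_2$, let $T_r$ multiply $h_\alpha$ by $r^{\alpha_p}$. The $p$-th term equals $\int_0^1\langle\chi_p,T_r\chi_p\rangle\,dr$.

Given the other scores, $\chi_p$ is the indicator of a set of values of $s_p$, of some Gaussian measure $\mu$. Nelson's inequality [17] states that $\|T_{\sqrt r}F\|_2\le\|F\|_{1+r}$. So the conditional inner product is at most

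$$\mu^{2/(1+r)}\le\mu^{1+(1-r)/2}.$$

The variable $\mu$ is the minimum of $M-1$ independent uniform variables on $[0,1]$. Thus $\mathbb E\mu=1/M$ and $\mathbb E\mu^2=2/(M(M+1))$. By Hölder's inequality,

$$\mathbb E\mu^{1+t}\le\frac1M\Big(\frac2{M+1}\Big)^t\qquad(0\le t\le1).$$

Summing over $p$ gives

$$S_2\le\int_0^1\Big(\frac2{M+1}\Big)^{(1-r)/2}dr\le\frac2{\ln\frac{M+1}2}.$$

The claim follows from $\operatorname{dist}(a,\mathcal G)^2=1-\|\Pi a\|^2$. ∎

### B.4 Proof of Theorem 6(b)

Put $R=|x_n|$ and $t_k=x_n\cdot x_k=Rs_k$. In the last row all offsets are distinct, so the biases and the factors $c$ can be chosen freely for each position.

*Threshold heads.* Fix $j<n$ and thresholds $\theta_k$ for $k\le M$, $k\ne j$. Use query $\Lambda x_n$ and identity key, value and output maps. Give position $j$ bias $0$, give each such $k$ bias $-\Lambda\theta_k$, and give all other positions bias $-\Lambda^2$. Set $c_{n-j}=1$ and all other factors to $0$.

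As $\Lambda\to\infty$, the output of this head converges in $L^2(\gamma)$ to

$$\mathbb 1\big[t_k-t_j<\theta_k\text{ for all }k\le M,\ k\ne j\big]\;x_j. \tag{6}$$

*Combining them.* For $\delta>0$ and an integer $l$, define the event

$$E_{p,l}=\big\{\,l\delta\le t_p-t_{p+1}<(l+1)\delta,\quad t_k-t_{p+1}<l\delta\ \text{ for all }k\le M,\ k\ne p\,\big\}.$$

The condition for $k=p+1$, if present, is either always true or always false. Hence $\mathbb 1[E_{p,l}]\,x_{p+1}$ is zero or a difference of two functions of the form (6).

Sum these over $p\le M$ and $|l|\le L$. Add one head that attends to position $n$ and, in the limit, cancels the skip connection. This uses $O(nL)$ heads.

The events are disjoint, and $E_{p,l}$ implies $p^*=p$. So the limiting output is $x_{p^*+1}$ on their union and $0$ elsewhere. The union contains every input for which the largest two of $t_1,\dots,t_M$ differ by more than $\delta$ and $2\max_{k<n}|t_k|\le L\delta$.

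*Failure probability.* Let $\Delta$ be the gap between the largest two of $s_1,\dots,s_M$. Shifting the largest variable in the Gaussian integral gives

$$\Pr[\Delta>z]=\mathbb E\exp\Big(-z\max_{p\le M}s_p-z^2/2\Big).$$

Since $\mathbb E\max_ps_p\le\sqrt{2\ln M}$, it follows that $\Pr[\Delta\le z]\le z(\sqrt{2\ln M}+1)$. The variable $R$ is independent of $s$, and $\mathbb E[1/R]=O(d^{-1/2})$ for $d\ge2$. Therefore

$$\Pr[R\Delta\le\delta]=O\big(\delta\sqrt{\log n/d}\big).$$

Let $0<\eta<1/2$. By Gaussian tail bounds, $\max_{k<n}|t_k|=O(\sqrt d\,\log(n/\eta))$ with probability at least $1-\eta/2$. So the failure probability is at most $\eta$ for suitable

$$\delta=\Theta\big(\eta\sqrt{d/\log n}\big),\qquad L=O\big(\eta^{-1}\log^{3/2}(n/\eta)\big).$$

*Loss.* The failure event and $p^*$ depend only on $(x_n,s)$. The components orthogonal to $u$ therefore contribute at most $(d-1)\eta$ to the loss. The component along $u$ contributes at most

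$$\mathbb E\big[\max_js_j^2\;\mathbb 1_{\rm fail}\big]=O(\eta\log(n/\eta)),$$

again by Gaussian tails. Take $\eta$ to be a small constant multiple of $\varepsilon/\log(n/\varepsilon)$. The limiting loss is then below $\varepsilon d/2$, and a large finite $\Lambda$ gives loss at most $\varepsilon d$. The number of heads is $O\big(n\varepsilon^{-1}\log^{5/2}(n/\varepsilon)\big)$. ∎
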